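# Delegated Search in Product Recommendation: What Dialogue Can Achieve on an Independently Sampled Menu

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent samples a menu of $n$ products, and a user wants the best one. Dong, Jhunjhunwala and Kanoria price this search at $\log n$, the entropy of the winner's index. We ask what the user can obtain if she does not read the whole menu and the agent searches for her by asking questions. We allow any dialogue in which the user sends $T$ bits, while the agent sends $B$ bits and finally displays $B$ products.

Suppose the menu is drawn once, i.i.d. and independently of the user, and utilities lie in $[0,1]$. We prove that a fixed $T$-bit questionnaire matches any dialogue to within $\varepsilon$, once the menu and the display are enlarged by factors of $\mathrm{poly}(T)/\varepsilon$. For the spherical model with exponentially large menus, we then determine the exact limit of the optimal utility as the dimension $d$ grows. With no initial message and subexponential $B$, answers totaling $\log n$ nats yield, in the limit, the square of the utility of a full search. When $B\ge d$ is polynomial in $d$, finding the best product takes $\frac d2\log_2\frac d{\log d}+O(d)$ bits of answers, although its index has only $\Theta(d)$ bits.

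## 1 Introduction

In the model of Dong et al. [2025], a user sends a noisy description of her preferences, an agent draws $n$ products from its posterior, and the user takes the best. The last step costs a multiple of $\log n$, and in the regimes that use search the optimal $n$ is exponential in the number of features. A person cannot read such a menu, but the agent can. This suggests letting the agent do the reading and obtain the missing $\log n$ nats by questioning the user. How much of the menu's value can be recovered in this way?

The agent appears to have a strong advantage. It knows which products it drew, so it can ask only about the distinctions that matter among them and adapt each question to earlier answers. We show that this advantage is small. The agent can run the dialogue on a *dummy menu* fixed in advance, then use the answers to select from a somewhat larger real menu. This holds for every user population, product distribution and bounded utility.

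In the spherical model, this reduction leads to an exact asymptotic trade-off among the products sampled, the bits answered and the products read. The utility formula of Dong et al. [2025] is the case in which everything is read. We also find the threshold at which the user receives the very best product on the menu.

**Related Work:** Dong et al. [2026] extend their model to an agent with an optimized sampling distribution, and find that it uses only the cheaper of communication and search. In both papers the user sends one message and evaluates every sampled product. Castro et al. [2023] study communication costs with a single output, and Kumar et al. [2026] study how a platform's objective shapes its follow-up questions.

Our dialogues are asymmetric communication protocols in the sense of Miltersen et al. [1998]. The closest technical work is Panigrahy et al. [2010], who derive communication lower bounds for near-neighbor search from expansion. Their query is planted near one data point, and other points are unlikely to be near it. We borrow their ideas of separating heavy from light items and controlling all transcripts simultaneously, and the converse in Theorem 2.3 is in their spirit. Theorem 2.1 is a simulation result for arbitrary utilities. It needs no planting and allows exponentially many acceptable products, as Theorem 2.2 requires.

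Sharp exponents for search on the sphere are known for restricted algorithms, including list-of-points structures [Andoni et al., 2017] and graph search [Lu, 2026]. Our converses cover all dialogues, with any number of rounds. Our upper bounds use spherical-cap filtering, as in Becker et al. [2016]. The selection rule in Theorem 2.1 adapts the sampled threshold-greedy method of Kumar et al. [2015].

## 2 Modeling the dialogue and obtaining the optimal trade-off

**Menu:** A user has preferences $\mathbf h\sim\mu$. The agent draws $\boldsymbol\theta_1,\dots,\boldsymbol\theta_n$ i.i.d. from a distribution $q$, independently of $\mathbf h$. The menu is drawn once, and only the agent sees it.

**Dialogue:** For integers $T\ge0$ and $B\ge1$, a *$(T,B)$-dialogue* is a binary tree whose internal nodes each belong to one party. The owner of a node sends a bit determined by the node and its own input, which is $\mathbf h$ or the menu. Every path contains at most $T$ user bits and at most $B$ agent bits. Shared randomness independent of both inputs is allowed. A *questionnaire* is a dialogue with no agent bits, so the user's answers do not depend on the menu.

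**Selection:** At the end, the agent displays a nonempty shortlist of at most $B$ menu items, chosen using the menu and the transcript. The user takes the displayed item with the highest utility $u(\mathbf h,\boldsymbol\theta)$.

**Spherical model:** Following Dong et al. [2025], preferences and products are unit vectors in $\mathbb R^d$, and $u=\langle\mathbf h,\boldsymbol\theta\rangle$. We condition on the initial message $\mathbf m$. Then $\mu=q$ is the posterior, with density proportional to $e^{\kappa\langle\mathbf m,\cdot\rangle}$. Fix $\rho\in[0,1)$ and $\alpha>0$, set
$$\kappa=\frac{\rho d}{1-\rho^2},\qquad n=\lceil e^{\alpha d}\rceil,$$
and let $d\to\infty$. Logarithms are natural unless marked otherwise. Define
$$J(w)=-\frac{\rho(w-\rho)}{1-\rho^2}-\frac12\log\frac{1-w^2}{1-\rho^2}.$$
This function is strictly convex and has its minimum, zero, at $\rho$. A user who reads the whole menu obtains the limiting utility
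$$f=\max\Big\{\rho w+\sqrt{1-\rho^2}\sqrt{1-w^2}\,x:\ J(w)-\tfrac12\log(1-x^2)\le\alpha\Big\}.\tag{1}$$
The maximizer $(w_*,x_*)$ is unique and has $0<x_*<1$ (Lemma D.1).

### 2.1 Main Results

The first result uses no geometry.

**Theorem 2.1 (Questionnaires simulate dialogues).** *Let $\mu$ and $q$ be arbitrary, and let $u$ be measurable with values in $[0,1]$. Suppose a $(T,B)$-dialogue on $n$ i.i.d. products has expected utility $V$. For all integers $N,M\ge1$, there is a deterministic questionnaire on $N$ i.i.d. products that uses at most $T$ bits, displays at most $(T+1)M$ products, and has expected utility at least*
$$V-\frac{(4T+1)\,n}{N}-\frac{(2T+1)(T+B+1)}{M}.$$

A loss of $\varepsilon$ therefore requires only $O((T+1)n/\varepsilon)$ samples and $O((T+1)^3B/\varepsilon)$ displayed products. The user sends no additional bits.

For the spherical model, let $r,\beta,\alpha'\ge0$, write $s=e^{-2r}$, and define
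$$\chi(r,\beta,\alpha')=\max_{a,y\in[0,1]}\Big\{\sqrt{1-s}\,a+\sqrt{s(1-a^2)}\,y:\ \ 1-y^2\ge e^{-2\beta},\ \ (1-a^2)(1-y^2)\ge e^{-2\alpha'}\Big\}.\tag{2}$$
Here $a$ measures a product's alignment with what the answers reveal, and $y$ its alignment with what they leave unknown. Section 3 gives $\chi$ in closed form.

**Theorem 2.2 (Utility frontier).** *In the spherical model, suppose $T\log 2/d\to r$ and $\log B/d\to\beta$, with $r,\beta\in[0,\infty)$. The supremum of expected utility over $(T,B)$-dialogues converges to*
$$U=\max_{w:\,J(w)\le\alpha}\ \rho w+\sqrt{1-\rho^2}\sqrt{1-w^2}\;\chi\big(r,\beta,\alpha-J(w)\big).$$
*Questionnaires attain this limit. For every $\eta>0$, the probability of obtaining utility at least $U+\eta$ tends to zero, uniformly over dialogues.*

Call the best item on the whole menu the user's *favorite*. Finding it can require a superlinear number of bits, which is outside the scaling of Theorem 2.2. Define
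$$s_B=\min\Big\{1,\ \frac{1-x_*^2}{x_*^2}\big(B^{2/d}-1\big)\Big\},\qquad T^*(B)=\frac d2\log_2\frac1{s_B}.$$

**Theorem 2.3 (Finding the favorite).** *In the spherical model, let $B\ge d$ and fix $\gamma>0$.*

*(i) If $T\ge T^*(B)+\gamma d$, some questionnaire with budgets $(T,B)$ displays the favorite with probability tending to one.*

*(ii) Suppose that $\log B/\log d\to\infty$, or that $\gamma$ exceeds a constant depending only on $\rho$ and $\alpha$. If $T\le T^*(B)-\gamma d$, every $(T,B)$-dialogue displays the favorite with probability tending to zero.*

The proofs are in Appendices A–D.

## 3 Main Insights

With $b=\sqrt{1-a^2}\,y$, problem (2) maximizes a linear function of $(a,b)$ over the intersection of a disc and an ellipse. The optimum over one of these sets may lie in the other, and otherwise both constraints bind. This gives three regimes. We state them at $\alpha'=\alpha$, since $U=\chi(r,\beta,\alpha)$ when $\rho=0$.

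**Menu-limited regime:** If $e^{2\beta}-1\ge s(e^{2\alpha}-1)$, then
$$\chi=\sqrt{1-e^{-2\alpha}}.$$
The user recovers the full value of the menu.

**Attention-limited regime:** If $s(e^{2\beta}-1)e^{2\alpha}\ge e^{2\beta}(e^{2\beta}-s)$, then
$$\chi=\sqrt{1-e^{-2(r+\beta)}}.$$
This is the rate–distortion bound for $r+\beta$ nats per feature. Answering and reading are perfect substitutes here.

**Mixed regime:** In all other cases,
$$\chi=\sqrt{(1-s)(1-e^{2\beta-2\alpha})}+e^{-\alpha}\sqrt{s(e^{2\beta}-1)}.\tag{3}$$

**The entropy price presupposes access to the menu:** Let $\rho=0$. Suppose the user spends $\log n$ nats on answers and reads subexponentially much, so that $r=\alpha$ and $\beta=0$. By (3), her limiting utility is $1-e^{-2\alpha}=f^2$. For any fixed $\rho$ and $\alpha$, and $d\le B\le d^{O(1)}$, Theorem 2.3 shows that finding the favorite takes
$$\frac d2\log_2\frac d{\log d}+O(d)\quad\text{bits}.$$
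A more precise initial message or a smaller menu exponent affects only the $O(d)$ term.

**A finite sample favors hybrid policies:** Let $\rho=0$, fix $\alpha$, and maximize $\chi-c_cr-c_s\beta$ over $r,\beta\ge0$, with costs $c_c,c_s>0$. Every optimum has $\beta>0$, however expensive reading is. Indeed, (3) is a feasible value for all $\beta\le\alpha$, and it increases at order $\sqrt\beta$ from $\beta=0$.

If $c_c<(1-e^{-2\alpha})c_s$, every optimum also has $r>0$. At $r=0$ and $0<\beta<\alpha$, the attention-limited condition is strict, so a small transfer from $\beta$ to $r$ preserves utility and lowers cost. At $r=0$ and $\beta=\alpha$, one can follow the boundary of the menu-limited regime, whose slope there is $d\beta/dr=-(1-e^{-2\alpha})$. Taking $\beta>\alpha$ is wasteful. This contrasts with the pure policies that Dong et al. [2026] obtain when the agent can redesign its sampling distribution.

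**Independence matters:** Let $\rho=0$. Take a fixed menu of utility $f-o(1)$ and rotate it uniformly at random, so that each product still has law $q$. The agent can describe the rotation to accuracy $1/d$ in $O(d^2\log d)$ bits. The user can then name a nearly best product with $\lceil\log_2n\rceil$ bits. This attains $f$ at $r=\alpha$ and $\beta=0$, where independent sampling attains only $f^2$.

## A Proof of Theorem 2.1

Fix the shared randomness so that the expected utility is at least $V$. For a node $v$, let $A_v$ be the set of preferences consistent with the user's bits on the path to $v$, and let $\mu_v=\mu(\cdot\mid A_v)$. Given the menu and the event that $v$ is visited, $\mathbf h$ has law $\mu_v$.

Call the root and the children of user nodes *checkpoints*. A path contains at most $T+1$ of them. Write $u(\mathbf h,L)$ for the best utility in a list $L$, with $u(\mathbf h,\emptyset)=0$.

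Let $\Theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_n)$ be a dummy menu and $\Xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_N)$ the real menu. All these products are i.i.d. from $q$ and independent of $\mathbf h$.

**Step 1: a list for each checkpoint.** For a checkpoint $v$, start with $L=\emptyset$ and scan $\Xi$ in order. Add $\boldsymbol\xi_j$ whenever its gain
$$\int\big(u(\mathbf h,\boldsymbol\xi_j)-u(\mathbf h,L)\big)_+\,\mu_v(d\mathbf h)$$
is at least $1/M$. The accepted gains sum to at most one, so the final list $L_v$ has at most $M$ items. Define the remaining gain and the set of *heavy* products by
$$\Delta_v(\boldsymbol\theta)=\int\big(u(\mathbf h,\boldsymbol\theta)-u(\mathbf h,L_v)\big)_+\,\mu_v(d\mathbf h),\qquad S_v=\{\Delta_v\ge1/M\}.$$
If $\mu(A_v)=0$, set $L_v=S_v=\emptyset$ and $\Delta_v=0$.

Gains only decrease during the scan, and $\boldsymbol\xi_j$ is independent of the list before step $j$. Each step therefore has expected accepted gain at least $\mathbb E\int_{S_v}\Delta_v\,dq$. Summing over the $N$ steps gives
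$$\mathbb E\int_{S_v}\Delta_v\,dq\le\frac1N,\qquad\text{and hence}\qquad\mathbb E\,q(S_v)\le\frac MN.\tag{4}$$

The questionnaire treats $\Theta$ as public. The user simulates the dialogue on $\Theta$ and sends only her own bits. The agent reconstructs the path and displays $\bar L=\bigcup_{v\text{ visited}}L_v$, or any one item if this union is empty. Thus at most $(T+1)M$ products are displayed.

**Step 2: few dummy products are heavy.** Let $K_v=\#\{i:\boldsymbol\theta_i\in S_v\}$. Given $\Xi$, this count is binomial, so
$$\mathbb E[2^{K_v}\mid\Xi]=(1+q(S_v))^n\le2^{2nq(S_v)}.$$
Put $K=\max_v\big(K_v-2nq(S_v)\big)_+$. The tree has fewer than $2^{T+B+1}$ nodes, so $\mathbb E\,2^K\le2^{T+B+1}$. By Jensen's inequality,
$$\mathbb EK\le T+B+1.\tag{5}$$

**Step 3: charge each product just before it becomes heavy.** Given $\Theta$, the agent's bits after a checkpoint $v$ are determined. They lead either to a user node or to the end of the dialogue.

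- If they lead to a user node with children $v_0,v_1$, let $F_v=\{i:\boldsymbol\theta_i\in(S_{v_0}\cup S_{v_1})\setminus S_v\}$.
- Otherwise, let $F_v$ index the dummy products that the dialogue displays and that lie outside $S_v$.

In both cases $F_v$ depends only on $v$, $\Theta$ and $\Xi$.

Let $\hat{\boldsymbol\theta}$ be the product selected in the simulated dialogue. If it is not heavy at the root $o$, then either it first becomes heavy at a later visited checkpoint, or it never does. Either way, its index belongs to $F_v$ for some visited $v$. Consequently,
$$u(\mathbf h,\hat{\boldsymbol\theta})-u(\mathbf h,\bar L)\le\sum_{i:\,\boldsymbol\theta_i\in S_o}\big(u(\mathbf h,\boldsymbol\theta_i)-u(\mathbf h,L_o)\big)_++\sum_{v\text{ visited}}\ \sum_{i\in F_v}\big(u(\mathbf h,\boldsymbol\theta_i)-u(\mathbf h,L_v)\big)_+.$$

By (4), the first sum has expectation at most $n/N$. Given $\Theta$, $\Xi$ and a visit to $v$, each term with $i\in F_v$ has expectation $\Delta_v(\boldsymbol\theta_i)<1/M$. The double sum therefore has expectation at most $M^{-1}\mathbb E\sum_{v\text{ visited}}|F_v|$.

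At the last visited checkpoint, $|F_v|\le B$. At each of the at most $T$ others,
$$|F_v|\le2K+2nq(S_{v_0})+2nq(S_{v_1}).$$
The visited nodes and their children depend only on $(\mathbf h,\Theta)$, which is independent of $\Xi$. Hence (4) applies to these nodes, and together with (5) it gives
$$\mathbb E\sum_{v\text{ visited}}|F_v|\le B+2T(T+B+1)+\frac{4TnM}N.$$
This proves the stated bound on average over $\Theta$. Fixing a value of $\Theta$ that does at least as well as the average makes the questionnaire deterministic. ∎

## B A bound for dialogues on the sphere

Throughout the remaining appendices, $d$ is sufficiently large. Decompose a preference and a product as
$$\mathbf h=W\mathbf m+\sqrt{1-W^2}\,\mathbf Y,\qquad\boldsymbol\theta=W'\mathbf m+\sqrt{1-W'^2}\,\mathbf Y',$$
and write $(W_i,\mathbf Y_i)$ for the coordinates of $\boldsymbol\theta_i$. The directions $\mathbf Y,\mathbf Y'$ have the uniform law $\sigma$ on the unit sphere of $\mathbf m^\perp$ and are independent of $W,W'$.

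The common density $g$ of $W$ and $W'$ is proportional to $(1-w^2)^{-3/2}e^{-dJ(w)}$, with normalizing factor of order $\sqrt d$. Since $(1-w^2)^{-3/2}=O(e^{3J(w)})$,
$$g(w)\le d\,e^{-(d-3)J(w)}.\tag{6}$$

Let $\Phi(t)=\mathbb P(\langle\mathbf Y,\mathbf Y'\rangle\ge t)$. We use the standard cap estimates
$$\Phi(t)\ge d^{-1}(1-t^2)^{d/2}\ \text{ on }[-1,1],\qquad\Phi(t)\asymp d^{-1/2}(1-t^2)^{d/2}\ \text{ on compact subsets of }(0,1).\tag{7}$$
We also use their usual consequence for random codes.

**(M)** If $\log k/d\to p<\infty$, the largest inner product of a fixed unit vector with $k$ independent uniform unit vectors in dimension $d-O(1)$ tends in probability to $\sqrt{1-e^{-2p}}$.

For $p,p'>0$, define
$$\Psi(p,p',t)=\sup_{\sigma(A)\le p,\ \sigma(S)\le p'}\mathbb P\big(\mathbf Y\in A,\ \mathbf Y'\in S,\ \langle\mathbf Y,\mathbf Y'\rangle\ge t\big).$$
We need the rearrangement inequality of Baernstein and Taylor [1976]. It states that for bounded nondecreasing $k$, the integral $\int_A\int_Sk(\langle\mathbf y,\mathbf y'\rangle)\,d\sigma\,d\sigma$ does not decrease when $A$ and $S$ are replaced by caps of the same measures about a common pole $\mathbf e$.

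The triple $(c,a,x)=(\langle\mathbf e,\mathbf Y\rangle,\langle\mathbf e,\mathbf Y'\rangle,\langle\mathbf Y,\mathbf Y'\rangle)$ has density proportional to $D^{(d-5)/2}$ on $\{D>0\}\cap[-1,1]^3$, where $D$ is the Gram determinant
$$D(c,a,x)=1-c^2-a^2-x^2+2cax=(1-c^2)(1-x^2)-(a-cx)^2.$$
Note that $D$ is symmetric in its arguments. The normalizing factor is $O(d^{3/2})$, since $D^{(d-5)/2}$ is bounded below on a cube of side $d^{-1/2}$ about the origin.

A point of a cap of measure at most $p$ satisfies $\Phi(c)\le p$. Rearrangement and (7) therefore give
$$\Psi(p,p',t)\le d^2\sup\Big\{D^{(d-5)/2}:\ D>0,\ \ 1-c^2\le(dp)^{2/d},\ \ 1-a^2\le(dp')^{2/d},\ \ x\ge t\Big\}.\tag{8}$$
An empty supremum is zero. If $p'<1/2$, we may add the constraint $a>0$.

**Lemma B.1.** *Let $Q\subset(-1,1)^2$, $t:Q\to\mathbb R$ and $\nu:Q\to(0,\infty)$ be measurable, with*
$$\int_{\{w:\,(w_0,w)\in Q\}}\frac{n\,g(w)}{\nu(w_0,w)}\,dw\le1\quad\text{for every }w_0.\tag{9}$$
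*Call $\boldsymbol\theta$ acceptable to $\mathbf h$ if $(W,W')\in Q$ and $\langle\mathbf Y,\mathbf Y'\rangle\ge t(W,W')$. If $T\le d^{3/2}$, every $(T,B)$-dialogue displays an acceptable product with probability at most $8d^6\Lambda+O(d^{-1/2})$, where*
$$\Lambda=\sup_Q\ 2^T\,\nu\,\Psi(2^{-T},B/\nu,t).$$

*Proof.* Apply Theorem 2.1 to the indicator of acceptability, with $N=d^2n$ and $M=d^4B$. At a loss of $O(d^{-1/2})$, we obtain a questionnaire that displays at most $d^6B$ products. Its answers partition the preferences into at most $2^T$ cells, which do not depend on the menu.

For a cell $A$, let $P_A(\boldsymbol\theta)=q\{\mathbf h\in A:\boldsymbol\theta\text{ is acceptable to }\mathbf h\}$. Let $S$ be a set of $q$-measure $\min\{1,d^6B/N\}$ on which $P_A$ is largest.

The sum of $P_A$ over the menu items in $S$ has expectation $N\int_SP_A\,dq$. Each displayed item outside $S$ contributes at most the average of $P_A$ over $S$. Hence
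$$\mathbb P(\mathbf h\in A,\ \text{success})\le2N\int_SP_A\,dq.$$

Let $A(w_0)$ and $S(w)$ be the sets of directions in $A$ and $S$ at the given $\mathbf m$-coordinates. Split $A(w_0)$ into at most $1+2^T\sigma(A(w_0))$ pieces of measure at most $2^{-T}$. Split $S(w)$ into at most $1+\nu\sigma(S(w))/B$ pieces of measure at most $B/\nu$. Each pair of pieces contributes at most $\Lambda2^{-T}/\nu$. Using (9) and $q(S)\le d^4B/n$, we obtain
$$\begin{aligned}
\int_SP_A\,dq&\le\Lambda\iint_Qg(w_0)g(w)\Big(2^{-T}+\sigma(A(w_0))\Big)\Big(\frac1\nu+\frac{\sigma(S(w))}B\Big)\,dw\,dw_0\\
&\le\Lambda\big(2^{-T}+q(A)\big)\frac{1+d^4}n.
\end{aligned}$$
Summing over the cells bounds the success probability by $4d^2(1+d^4)\Lambda\le8d^6\Lambda$. ∎

## C Proof of Theorem 2.2

**Achievability.** Let $w$ attain $U$, and let $(a,y)$ attain the corresponding maximum in (2). The parties share $2^T$ independent directions from $\sigma$. The user names the direction $\hat{\mathbf Y}$ closest to $\mathbf Y$. By (M), $\langle\mathbf Y,\hat{\mathbf Y}\rangle\to\sqrt{1-s}$ in probability.

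Fix a small $\delta>0$. The agent displays the first $B$ items satisfying
$$|W_i-w|<\delta,\qquad|\langle\hat{\mathbf Y},\mathbf Y_i\rangle-a|<\delta.$$
It displays all such items if there are fewer than $B$, and an arbitrary item if there are none.

The number of qualifying items is binomial with mean $e^{(\alpha-I)d+o(d)}$, where $I$ is the infimum of $J(w')-\frac12\log(1-a'^2)$ over this window. Either $I=0$, or $I$ is strictly below the value at $(w,a)$. By the constraints in (2), $\alpha-I$ is therefore positive and at least $p:=-\frac12\log(1-y^2)$. Also $\beta\ge p$. With probability tending to one, at least $\max\{1,e^{pd-o(d)}\}$ qualifying items are displayed.

The components of their directions orthogonal to $\hat{\mathbf Y}$ played no role in the selection, so they point in independent uniform directions. By (M), one of them has correlation at least $y-o(1)$ with the component of $\mathbf Y$ orthogonal to $\hat{\mathbf Y}$. For that item,
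$$\langle\mathbf Y,\mathbf Y_i\rangle\ge\sqrt{1-s}\,a+\sqrt{s(1-a^2)}\,y-O(\delta)-o(1).$$
Since $W\to\rho$ in probability, the expected utility is at least $U-O(\delta)-o(1)$. Now let $\delta$ tend to zero slowly.

**Converse.** Apply Lemma B.1 with
$$Q=\{|w_0-\rho|\le d^{-1/4},\ J(w)\le\alpha+d^{-1/4}\},\qquad t=\frac{U+\eta-w_0w}{\sqrt{(1-w_0^2)(1-w^2)}},\qquad\nu=d^2ne^{-dJ(w)}.$$
By (6), condition (9) holds, and with probability tending to one $(W,W_i)\in Q$ for every $i$. On that event, acceptability means utility at least $U+\eta$. It suffices to show that $d^6\Lambda\to0$.

Suppose not. By (8) and compactness, along a subsequence there are convergent points $(w_0,w,c,a,x)$, admissible in (8), with $2^T\nu D^{(d-5)/2}\ge d^{-9}$. Put $\alpha'=\alpha-J(w)\ge0$ at the limit. The limit point satisfies
$$D(c,a,x)\ge se^{-2\alpha'},\qquad1-c^2\le s,\qquad1-a^2\le e^{2\beta-2\alpha'},\tag{10}$$
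and
$$\rho w+\sqrt{1-\rho^2}\sqrt{1-w^2}\,x\ge U+\eta.$$
We show that (10) forces $x\le\chi(r,\beta,\alpha')$, which contradicts the definition of $U$.

Changing the signs of both $c$ and $a$ if needed, assume $c\ge\sqrt{1-s}$. For $\zeta\in[0,1]$, consider the inequalities
$$D(\zeta c,\zeta a,x)\ge se^{-2\alpha'},\qquad D(\zeta c,\zeta a,x)\ge se^{-2\beta}(1-\zeta^2a^2).\tag{11}$$
Both hold at $\zeta=1$, by (10). Both then hold at $\zeta=0$, because $0<D(c,a,x)\le(1-a^2)(1-x^2)$. They are affine in $\zeta^2$, so they hold for all $\zeta\in[0,1]$.

Choose $\zeta$ with $\zeta c=\sqrt{1-s}$, put $\tilde a=\zeta a$, and define $y$ by
$$x=\sqrt{1-s}\,\tilde a+\sqrt{s(1-\tilde a^2)}\,y.$$
The determinant in (11) equals $s(1-\tilde a^2)(1-y^2)$. Thus (11) says that $(|\tilde a|,|y|)$ is feasible in (2), and $x\le\chi(r,\beta,\alpha')$.

This proves the probability bound. Since utility is at most one and $\eta$ is arbitrary, the bound on expected utility follows. ∎

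## D Proof of Theorem 2.3

Put $\lambda=\log d$. For a user with $W=w_0$, let $\tau(w_0)$ be the utility level that a random product exceeds with probability $\lambda/n$. Set
$$t(w_0,w)=\frac{\tau(w_0)-w_0w}{\sqrt{(1-w_0^2)(1-w^2)}},\qquad\text{so that}\qquad\int n\,g(w)\,\Phi(t(w_0,w))\,dw=\lambda.\tag{12}$$

**Lemma D.1.** *Problem (1) has a unique maximizer, and $0<x_*<1$. There is a sequence $\delta_d\to0$ for which the box $Q=\{|w_0-\rho|\le\delta_d,\ |w-w_*|\le\delta_d\}$ has two properties. First, $t\to x_*$ uniformly on $Q$. Second, with probability tending to one, the favorite satisfies $(W,W')\in Q$ and $\langle\mathbf Y,\mathbf Y'\rangle\ge t(W,W')$.*

*Proof.* This is the large-deviation argument of Dong et al. [2025], written in coordinates where it is convex. For a random product, let $Z=\sqrt{1-W'^2}\langle\mathbf Y,\mathbf Y'\rangle$. Given $\mathbf h$, the pair $(W',Z)$ has density proportional to $e^{\kappa w}(1-w^2-z^2)^{(d-4)/2}$ on the unit disc. By Laplace's method, its large-deviation rate is the strictly convex function
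$$\mathcal J(w,z)=-\frac{\rho(w-\rho)}{1-\rho^2}-\frac12\log\frac{1-w^2-z^2}{1-\rho^2}.$$

Problem (1) maximizes $\rho w+\sqrt{1-\rho^2}\,z$ over $\mathcal K=\{\mathcal J\le\alpha\}$, a compact and strictly convex subset of the open disc. The maximizer $(w_*,z_*)$ is unique. The Lagrange condition gives $\partial_z\mathcal J>0$ there, so $z_*>0$ and $x_*=z_*/\sqrt{1-w_*^2}\in(0,1)$.

A closed set disjoint from $\mathcal K$ has probability exponentially smaller than $1/n$. A neighborhood of $(w_*,z_*)$ has probability exponentially larger than $1/n$. It follows that $\tau(w_0)\to f$ whenever $w_0\to\rho$. Since $W\to\rho$ in probability, it also follows that the favorite's coordinates tend in probability to $(w_*,z_*)$.

Finally, the favorite exceeds $\tau(W)$ with probability at least $1-e^{-\lambda}$. Any $\delta_d$ that tends to zero slowly enough now has both properties. ∎

We use below that $B\ge d$ implies $s_B\ge c_0\log d/d$, for a constant $c_0=c_0(\rho,\alpha)>0$.

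**Proof of (i).** Let $s=4^{-\gamma/2}s_B$, so that $sd\to\infty$. The parties share $\lceil d^2s^{-d/2}\rceil$ independent directions from $\sigma$. By (7), with probability at least $1-e^{-d}$, one of them satisfies $\langle\mathbf Y,\hat{\mathbf Y}\rangle\ge\sqrt{1-s}$. The user names such a direction $\hat{\mathbf Y}$ and reports $W$ and $\tau(W)$ to within $1/d$. This takes $T^*(B)+\gamma d/2+O(\log d)\le T$ bits.

Work on the event that $\hat{\mathbf Y}$ exists and $|W-\rho|\le\delta_d$. For $|w-w_*|\le\delta_d$, the agent can compute $\hat t(w)=t(W,w)+O(1/d)$. For a small constant $\varepsilon>0$, it displays up to $B$ items satisfying
$$|W_i-w_*|\le\delta_d,\qquad\langle\hat{\mathbf Y},\mathbf Y_i\rangle\ge\hat t(W_i)\sqrt{1-s}-\varepsilon s.$$

*The favorite qualifies.* Write its direction as $\mathbf Y'=X\mathbf Y+\sqrt{1-X^2}\,\mathbf Y''$. Given $\mathbf h$ and $\hat{\mathbf Y}$, the vector $\mathbf Y''$ is uniform on the unit sphere of $\{\mathbf m,\mathbf Y\}^\perp$. Hence $\langle\hat{\mathbf Y},\mathbf Y''\rangle$ has second moment at most $s/(d-2)=o(s^2)$. By Lemma D.1, with probability tending to one,
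$$\langle\hat{\mathbf Y},\mathbf Y'\rangle\ge t(W,W')\sqrt{1-s}-\varepsilon s/2.$$
Since $1/d=o(s)$, the favorite passes the test.

*Few items qualify.* For small $\varepsilon$, the threshold $t\sqrt{1-s}-2\varepsilon s$ stays in a compact subset of $(0,1)$. By (7) and (12), the expected number of qualifying items is at most
$$\lambda\sup_Q\frac{\Phi(t\sqrt{1-s}-2\varepsilon s)}{\Phi(t)}\le O(\lambda)\sup_Q\Big(1+\frac{(t^2+4\varepsilon)s}{1-t^2}\Big)^{d/2}.$$
Put $b=s_Bx_*^2/(1-x_*^2)$. This quantity is bounded, is $\Omega(\log d/d)$, and satisfies $(1+b)^{d/2}\le B$. For small enough $\varepsilon$, the expected number is thus at most
$$O(\lambda)\big(1+4^{-\gamma/4}b\big)^{d/2}\le O(\lambda)\,B\,e^{-\Omega(bd)}=o(B).$$
By Markov's inequality, all qualifying items are displayed with probability tending to one. ∎

**Proof of (ii).** Put $s=4^{-T/d}$, so that $1\ge s\ge4^\gamma s_B$. In particular $s_B<1$ and $T\le d^{3/2}$. Apply Lemma B.1 with $Q$ and $t$ from Lemma D.1 and with $\nu=\lambda/\Phi(t)$. Condition (9) follows from (12). The favorite is acceptable with probability tending to one, so it suffices to show that $d^6\Lambda\to0$.

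By (7) and the definition of $s_B$, uniformly on $Q$,
$$(dB/\nu)^{2/d}\le(dB)^{2/d}(1-t^2)=1-t^2\Big[1-(1+o(1))s_B-O\Big(\frac{\log d}d\Big)\Big].$$
The bracket is at least $1-(1-4\varepsilon)s$ for a constant $\varepsilon\in(0,1/4)$, under either hypothesis:

- If $\log B/\log d\to\infty$, then $\log d/d=o(s_B)$, and any $\varepsilon$ with $1-4\varepsilon>4^{-\gamma}$ works.
- If $\gamma$ is large enough in terms of $\rho$ and $\alpha$, then $\varepsilon=1/8$ works, because $\log d/d\le s_B/c_0$.

In particular $B/\nu<1/d$. We may therefore restrict the supremum in (8) to triples with
$$1-c^2\le d^{2/d}s,\qquad a\ge t\sqrt{1-(1-4\varepsilon)s},\qquad x\ge t.$$
We bound $D=(1-c^2)(1-x^2)-(a-cx)^2$ in three cases.

1. If $1-c^2\le(1-\varepsilon)s$, then $D\le(1-\varepsilon)s(1-t^2)$.
2. If $x\ge t(1+\varepsilon s)$, then $D\le d^{2/d}s\,(1-t^2-2\varepsilon t^2s)$.
3. Otherwise,
$$a-cx\ge t\Big[\sqrt{1-(1-4\varepsilon)s}-\sqrt{1-(1-\varepsilon)s}-\varepsilon s\Big]\ge\frac{t\varepsilon s}2,$$
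and so $D\le d^{2/d}s(1-t^2)-t^2\varepsilon^2s^2/4$.

In every case,
$$D\le D_0:=d^{2/d}s(1-t^2)(1-c_1s)$$
for a constant $c_1\in(0,1/2)$ depending only on $\varepsilon$ and $x_*$.

We have $D_0\ge1/d$ and $2^Ts^{d/2}=1$. Hence (7) and (8) give
$$\Lambda\le\sup_Q\ 2^T\cdot\frac{\lambda d}{(1-t^2)^{d/2}}\cdot d^2\cdot d^{5/2}D_0^{d/2}\le d^7e^{-c_1sd/2}.$$
Under the first hypothesis, $sd/\log d\to\infty$. Under the second, $sd\ge4^\gamma c_0\log d$ and $c_1$ does not depend on $\gamma$, so a large enough $\gamma$ gives $c_1sd/2\ge14\log d$. In both cases $d^6\Lambda\to0$. ∎
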